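# THE LIMITS OF RELATIVE ERRORS IN PROXIMAL METHODS FOR HYPOMONOTONE SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal subproblems with a fixed parameter $\gamma$, solved with relative tolerance $\nu\in[0,1)$, for the $\rho$-hypomonotone subdifferential of a function bounded below. Let $\kappa=\gamma\rho$. For $\kappa\le2$, the hybrid algorithm of Iusem, Pennanen, and Svaiter drives the residual to zero on this whole class if and only if $\nu<(2-\kappa)/(2+\kappa)$. Some method using only these subproblems finds approximately stationary points if and only if $\nu\le1-\kappa/2$. For $\kappa\le1$ and $\nu\le1-2\kappa/3$, the number of subproblems that an optimal deterministic method needs in infinite dimension, for a small accuracy $\varepsilon$ and an initial gap $\Delta$, is of order
$$\frac{\rho\Delta}{\varepsilon^2}\max\left\{\kappa^{-1/2},\,[\kappa(1-\nu)]^{-1/3}\right\}.$$
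At the critical tolerance $\nu=1-\kappa/2$, the last factor becomes $\kappa^{-1}$.

**Key words.** proximal point algorithms, relative errors, hypomonotone operators, weakly convex functions, lower complexity bounds

**AMS subject classifications.** 90C26, 90C60, 47J25

## 1. Introduction

Let $H$ be a real Hilbert space and $T:H\to\mathcal P(H)$. A proximal step from $x$ looks for $y$ and $v\in T(y)$ with $\gamma v+y-x=0$. Given $\gamma>0$ and $\nu\in[0,1)$, we call $(y,v)$ *admissible at $x$* if

$$v\in T(y),\qquad \|\gamma v+y-x\|\le\nu\|y-x\|.\tag{1}$$

The hybrid proximal-extragradient algorithm of Solodov and Svaiter [15] takes a pair $(y^n,v^n)$ admissible at $x^n$ and sets

$$x^{n+1}=x^n-\gamma v^n.\tag{2}$$

For a maximal monotone operator with a zero, every $\nu<1$ is acceptable. In convex minimization such errors are even free of charge, since the accelerated rate of Monteiro and Svaiter [12] does not depend on $\nu$.

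Building on [14], Iusem, Pennanen, and Svaiter [8] carried (1)–(2), their Algorithm 2, beyond monotonicity. They assume that $T^{-1}$ is $\rho$-hypomonotone, i.e., that $T^{-1}+\rho I$ is monotone, and their tolerances fill the range $\nu<(\gamma-2\rho)/(\gamma+2\rho)$. The condition $\gamma>2\rho$ is known to be necessary [7]; see also [6].

The first example of hypomonotonicity in [8, section 2] is of another kind. It is the subdifferential of a function which is convex up to a smooth term, so that $T$ itself is hypomonotone. Its inverse need not be, and then the theorems of [8] do not apply. We ask how far constant relative errors can be pushed for this example, first in (2) and then in any method.

Several related results are known. Inexact proximal steps for nonconvex functions are analyzed in [2] under an additional descent test, and (2) is studied for strongly quasiconvex functions in [1]. For weakly convex functions with an $L$-Lipschitz gradient, accelerated methods need about $\sqrt{L\rho}\,\Delta/\varepsilon^2$ gradients [3], and there are lower bounds of this order [17], based on the chain construction of [4]. Through the Moreau envelope, these bounds correspond to exact proximal steps with $\gamma\approx1/L$. The complexity of Lipschitz weakly convex problems with a first-order oracle is determined in [10]. To our knowledge, neither the largest usable tolerance nor the effect of the tolerance on the optimal complexity has been found before.

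Let $T=\partial f$, where $f$ is bounded below and $f+\frac\rho2\|\cdot\|^2$ is convex, and put $\kappa=\gamma\rho$. In section 3 we prove that, for $\kappa\le2$, the exact threshold for (2) is $\nu=(2-\kappa)/(2+\kappa)$. In section 4 we prove that the threshold for arbitrary methods is $\nu=1-\kappa/2$, and that it is attained by omitting the extragradient step.

Sections 5 and 6 contain the main results. Suppose that $\kappa\le1$, that $H$ is infinite dimensional, and that $\rho\Delta/\varepsilon^2$ exceeds an absolute constant. Up to absolute constants, the number of subproblems needed by the best deterministic method is $\rho\Delta/\varepsilon^2$ times the following factor.

| Tolerance | Factor |
|---|---|
| $1-\nu\ge\sqrt\kappa$ | $\kappa^{-1/2}$ |
| $2\kappa/3\le1-\nu\le\sqrt\kappa$ | $[\kappa(1-\nu)]^{-1/3}$ |
| $1-\nu=\kappa/2$ | $\kappa^{-1}$ |
| $1-\nu<\kappa/2$ | $\infty$ |

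Thus relative errors begin to slow down every such method well before they prevent convergence. The first two rows cover all tolerances for which (2) converges. We do not determine the order in the remaining window $\kappa/2<1-\nu<2\kappa/3$, where our bounds place the factor between $\kappa^{-2/3}$ and $\kappa^{-1}$.

The lower bounds use resisting oracles and maxima of functions with orthogonal slopes, following Nemirovsky and Yudin [13]. Section 6 also uses the interpolation viewpoint of [16]. The new device behind the cube root is a hierarchy of moving kinks. The matching method combines the extragradient momentum of [12] with energy and restart arguments of the kind used in [9], [11].

## 2. Hypomonotone subdifferentials

A proper lower semicontinuous $f:H\to\mathbb R\cup\{\infty\}$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex. Then $\partial f$ is $\rho$-hypomonotone, and $v\in\partial f(y)$ if and only if

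$$f(u)\ge f(y)+\langle v,u-y\rangle-\tfrac\rho2\|u-y\|^2\quad\text{for all }u\in H.\tag{3}$$

A finite maximum of continuous $\rho$-weakly convex functions is $\rho$-weakly convex, and its subgradients are the convex combinations of subgradients of the active functions. Subdifferentials add when a continuous convex function is added. Both rules reduce to the convex ones after adding $\frac\rho2\|\cdot\|^2$.

Let $J(x)$ be the unique minimizer of $f+\rho\|\cdot-x\|^2$. It is characterized by $2\rho(x-J(x))\in\partial f(J(x))$, and

$$f(J(x))+\rho\|x-J(x)\|^2\le f(x).\tag{4}$$

As in [5], we measure stationarity by $r(x)=2\rho\|x-J(x)\|$.

**Definition 1.** *Let $\mathcal F(\rho,\Delta)$ be the set of $\rho$-weakly convex $f$ with $f(0)-\inf f\le\Delta$.*

(a) *A method with $N$ queries submits points $x^1,\dots,x^N$ and outputs a point $\hat x$. The answer to $x^k$ is $(y^k,v^k,f(y^k))$, where $(y^k,v^k)$ is any pair admissible at $x^k$ for $T=\partial f$. Each query, and the output, is a function of the previous answers and of $\gamma,\nu,\rho,\Delta,\varepsilon$.*

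(b) *$N^*$ is the least $N$ for which some method guarantees $r(\hat x)\le\varepsilon$ for all $f\in\mathcal F(\rho,\Delta)$ and all admissible answers. If there is no such $N$, then $N^*=\infty$.*

*Remark 1.* Replacing $f$ by $f/\rho$ changes $(\rho,\gamma,\Delta,\varepsilon)$ into $(1,\kappa,\Delta/\rho,\varepsilon/\rho)$. Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ changes only $(\Delta,\varepsilon)$, into $(\lambda^2\Delta,\lambda\varepsilon)$. Hence $N^*$ depends only on $H$, $\kappa$, $\nu$, and $\rho\Delta/\varepsilon^2$. **Outside the statements of the theorems we take $\rho=1$, so that $\gamma=\kappa$.**

**Proposition 1.** *Let $(y,v)$ be admissible at $x$, and put $d=x-y$ and $q=v-d/2$. Then*

(i) *$\gamma\langle v,d\rangle\ge(1-\nu)\|d\|^2$ and $2\langle v,d\rangle\ge\gamma\|v\|^2$;*

(ii) *if $\nu\le1-\gamma/2$, then $\frac\gamma2\|q\|^2\le\langle q,d\rangle\le f(x)-f(y)$.*

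*Proof.* The first inequality in (i) follows from (1) and the Cauchy–Schwarz inequality. The second follows by squaring $\|\gamma v-d\|\le\|d\|$.

For (ii), put $c=1-\gamma/2\in[0,1)$. By (1), $\|\gamma q-cd\|\le c\|d\|$, i.e., $\gamma\|q\|^2\le2c\langle q,d\rangle$. This gives the left inequality, since $q=0$ when $c=0$. The right one is (3) with $u=x$. $\square$

## 3. Convergence analysis of the hybrid algorithm

Fejér monotonicity is not available here. We replace it by an energy that involves a running average of the points $y^n$.

**Theorem 1.** *Let $\kappa\le2$ and $\bar\nu=(2-\kappa)/(2+\kappa)$.*

(a) *Let $\nu<\bar\nu$, let $f$ be $\rho$-weakly convex and bounded below, and let $f(x^0)<\infty$. Every sequence generated by (1)–(2) with $T=\partial f$ satisfies*
$$\sum_{n\ge0}\|y^n-x^n\|^2\le\frac{(2-\kappa)\,[f(x^0)-\inf f]}{2\rho(\bar\nu^2-\nu^2)}.$$
*In particular, $v^n\to0$.*

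(b) *If $\nu\ge\bar\nu$, there is such an $f$ on $\mathbb R$ for which (1)–(2) admits a cycle of period two with $v^n\ne0$.*

*Proof.* (a) Put $\mu=(2-\gamma)/4$ and $t=\gamma/(\gamma+\mu)$, so that $t\mu/\gamma=1-t$. Define
$$p^0=x^0,\qquad p^{n+1}=(1-t)p^n+ty^n,\qquad E_n=2\mu f(p^n)+\|x^n-p^n\|^2.$$
Fix $n$ and write $d=x^n-y^n$, $e=\gamma v^n-d$, and $w=p^n-y^n$. Using weak convexity and then (3),
$$f(p^{n+1})\le(1-t)f(p^n)+tf(y^n)+\tfrac{t(1-t)}2\|w\|^2\le f(p^n)-t\langle v^n,w\rangle+\tfrac{t(2-t)}2\|w\|^2.$$
Also $x^n-p^n=d-w$ and $x^{n+1}-p^{n+1}=-e-(1-t)w$. When we substitute $v^n=(d+e)/\gamma$, the terms in $\langle e,w\rangle$ cancel, and
$$\begin{aligned}E_{n+1}-E_n&\le\|e\|^2-\|d\|^2+2t\langle d,w\rangle-t(2-t)(1-\mu)\|w\|^2\\&\le\Big[\nu^2-1+\frac{t}{(2-t)(1-\mu)}\Big]\|d\|^2.\end{aligned}$$
The last fraction equals $8\gamma/(2+\gamma)^2=1-\bar\nu^2$. Summing over $n$ gives the bound. Finally, $\gamma\|v^n\|\le2\|y^n-x^n\|$ by (1).

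(b) Take $f(x)=\max\{-x^2/2,-1\}$, $y^n=(-1)^n$, $v^n=-y^n$, and $x^n=-\gamma y^n/2$. Then (2) holds, $|y^n-x^n|=1+\gamma/2$, and $|\gamma v^n+y^n-x^n|=1-\gamma/2$. $\square$

## 4. Solvability results

We now allow arbitrary methods. The next lemma shows that a step with little descent has an almost stationary midpoint, even if $v$ is large.

**Lemma 1.** *Let $\nu\le1-\gamma/2$, let $f(x)<\infty$, and let $(y,v)$ be admissible at $x$. With $\delta=f(x)-f(y)$ and $m=(x+y)/2$, we have $r(m)\le10\sqrt{\delta/\gamma}$.*

*Proof.* Let $Q(u)$ be the right-hand side of (3), and let $d,q$ be as in Proposition 1. The function $f-Q$ is convex, vanishes at $y$, and equals $\delta-\langle q,d\rangle\le\delta$ at $x$. Hence $Q(m)\ge f(m)-\delta/2$. Moreover, $\nabla Q(m)=q$.

With $s=\|m-J(m)\|$, (3) and (4) give
$$f(m)-s^2\ge Q(J(m))\ge f(m)-\delta/2-\|q\|s-s^2/2.$$
Therefore $s\le2\|q\|+\sqrt\delta$. Since $\|q\|^2\le2\delta/\gamma$ and $\gamma\le2$, we get $s\le5\sqrt{\delta/\gamma}$. $\square$

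**Theorem 2.**

(a) *If $\nu\le1-\kappa/2$, then $N^*\le1+\lceil100\rho\Delta/(\kappa\varepsilon^2)\rceil$.*

(b) *If $\nu>1-\kappa/2$ and $\rho\Delta\ge16\varepsilon^2$, then $N^*=\infty$ for every $H\ne\{0\}$. More precisely, there are $\lfloor\rho\Delta/(8\varepsilon^2)\rfloor$ functions in $\mathcal F(\rho,\Delta)$ which have a common admissible answer to every query and whose sets $\{r\le\varepsilon\}$ are pairwise disjoint.*

*Proof.* (a) Take $x^1=0$ and $x^{k+1}=y^k$. The decreases $f(x^k)-f(y^k)$ are nonnegative by Proposition 1, add up to at most $\Delta$, and are known for $k\ge2$. Output the midpoint of the step with the smallest known decrease, and apply Lemma 1.

(b) We may assume that $\varepsilon=1/2$. We may also assume that $H=\mathbb R$, because functions can be extended as constants in the orthogonal directions.

Put $D=\gamma/(1-\nu)>2$ and $m=\lfloor\Delta/2\rfloor$. For $\lambda\in\{2,4,\dots,2m\}$ and a large $\omega$, set
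$$b_\lambda=\omega-\lambda,\qquad a_\lambda=b_\lambda/2-\lambda/b_\lambda.$$
Since $D>2$, we can fix $\omega$ so large that $1+\omega/D\le a_\lambda\le b_{2m}-1$ for all these $\lambda$. Let $f_\lambda$ be the $\omega$-periodic function with
$$f_\lambda(t)=\max\{a_\lambda t-t^2/2,\ t-\omega\}\qquad(0\le t\le\omega).$$
The first expression is active on $[0,b_\lambda]$ and the second on $[b_\lambda,\omega]$. On $\omega\mathbb Z$ the function vanishes and has a convex kink with subdifferential $[1,a_\lambda]$. Thus $f_\lambda$ is $1$-weakly convex, and $\inf f_\lambda=-\lambda\ge-\Delta$.

Given $x$, take $y\in\omega\mathbb Z$ with $D\le x-y<D+\omega$, and put $v=(x-y)/D$. Then $v\in\partial f_\lambda(y)$ and $f_\lambda(y)=0$ for every $\lambda$, and (1) holds with equality.

Finally, $r(\hat x)\le1/2$ means that $\hat x=p+u/2$ with $u\in\partial f_\lambda(p)$ and $|u|\le1/2$. Modulo $\omega$, this forces $p=a_\lambda-u$ or $p=b_\lambda$. So $\hat x$ is within $1/4$ of $a_\lambda$ or $b_\lambda$. These $2m$ numbers are at mutual distance at least $1$ modulo $\omega$, which proves disjointness. $\square$

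*Remark 2.* The answers in (b) carry no information, so randomization does not help either. Also, $\bar\nu<1-\kappa/2$ for $\kappa<2$. On this class, therefore, the extragradient step lowers the usable tolerance.

## 5. Complexity results

In this section $\gamma\le1$. We begin with the method. Suppose that $\nu\le1-2\gamma/3$, and let

$$K=\Big\lfloor\min\Big\{\gamma^{-1/2},\ \Big(\frac{3(1-\nu)}{2\gamma^2}\Big)^{1/3}\Big\}\Big\rfloor\ge1.\tag{5}$$

A *phase* starts from a point $y_0$ with known finite value and from $p_0=0$. For $k=0,\dots,K-1$, it submits $y_k+p_k$, receives an admissible pair $(y_{k+1},v_k)$, and sets
$$p_{k+1}=p_k-\tfrac\gamma{16}v_k.$$

**Lemma 2.** *If $\delta=f(y_0)-\min_{0\le k\le K}f(y_k)$, then $r(y_0)\le108\sqrt{\delta/(\gamma K^2)}$.*

*Proof.* Put $d_k=y_k+p_k-y_{k+1}$ and $s_k=\langle v_k,d_k\rangle$. Proposition 1(i) gives
$$\|d_k\|^2\le\frac{\gamma s_k}{1-\nu}\le\frac{3s_k}2,\qquad\gamma\|v_k\|^2\le2s_k.$$
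By (3) and the inequality $\frac12\|d_k-p_k\|^2\le\frac7{12}\|d_k\|^2+\frac72\|p_k\|^2$,
$$f(y_{k+1})\le f(y_k)+\langle v_k,p_k\rangle-\tfrac18s_k+\tfrac72\|p_k\|^2.$$
On the other hand,
$$\tfrac8\gamma\|p_{k+1}\|^2\le\tfrac8\gamma\|p_k\|^2-\langle v_k,p_k\rangle+\tfrac1{16}s_k.$$
Let $\bar p=\max_{k\le K}\|p_k\|$. Adding these inequalities and using $K\le1/\gamma$, we obtain
$$\frac8\gamma\|p_k\|^2+\frac1{16}\sum_{i<k}s_i\le\delta+\frac4\gamma\bar p^{\,2}\qquad(k\le K).$$
Hence $\bar p^{\,2}\le\gamma\delta/4$ and $\sum_{i<K}s_i\le32\delta$.

Put $a=\sqrt{\delta/(\gamma K^2)}\ge\sqrt\delta$. By (5),
$$\sum_{i<K}\|y_{i+1}-y_i\|\le K\bar p+\Big(\frac{32K\gamma\delta}{1-\nu}\Big)^{1/2}\le\frac a2+\sqrt{48}\,a\le8a.$$
The vectors $V_i=\frac1K\sum_{k=i}^{K-1}v_k=\frac{16}{\gamma K}(p_i-p_K)$ have norm at most $16a$.

Let $u=J(y_0)$ and $s=\|u-y_0\|$. Summation by parts gives
$$\frac1K\sum_{k<K}\langle v_k,y_{k+1}-u\rangle=\langle V_0,y_0-u\rangle+\sum_{i<K}\langle V_i,y_{i+1}-y_i\rangle\le16a(s+8a).$$
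Averaging (3) over the pairs $(y_{k+1},v_k)$ and using (4), we get
$$s^2\le a^2+16a(s+8a)+\tfrac12(s+8a)^2.$$
This implies $s\le54a$. $\square$

We turn to the lower bound. Put $R=\nu/\sqrt{1-\nu^2}$ and $\theta=\gamma/(1-\nu^2)$, so that

$$(\theta-\gamma)^2+\gamma^2R^2=\nu^2\theta^2.\tag{6}$$

This identity will let us add to a subgradient $u$ an orthogonal component of size $R\|u\|$, without moving in the new direction. We keep $u$ away from zero unless the method follows certain moving kinks. If it does follow them, it leaves the region in which its earlier subgradients are informative.

Fix integers $P\ge1$ and $L\ge0$, put $P_h=8^hP$ and $S=P_L$, and assume that

$$\gamma PS\le1,\qquad\text{and either }L=0\text{ or }R^2P\ge(101S)^2.\tag{7}$$

For $1\le h\le L$, let $\sigma_h=4^hP/S\le1$. For $\xi\in\mathbb R^L$ and $k\ge0$, define
$$\Lambda_k(\xi)=-\frac{2k}S+\sum_{h=1}^L\sigma_h\Big|\xi_h-\frac k{P_h}\Big|.$$
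Since $\sigma_h/P_h=2^{-h}/S$,

$$1/S\le\Lambda_{k-1}-\Lambda_k\le3/S.\tag{8}$$

Let $H$ be infinite dimensional. Consider a method with $N=nS$ queries, $n\ge1$, and write $x^{N+1}=\hat x$. We choose an orthonormal system one vector at a time, **each new vector being orthogonal to all points $x^k$ received so far**. The first $L$ vectors are chosen at the outset and give the coordinates $\xi$. Later vectors $e_j$ and $b_m$ give coordinates $w_j$ and $z_m$.

The objective is assembled from the *pieces*
$$\begin{aligned}A_j&=\Lambda_j(\xi)+M_j(w_j+\tau_j)-\min\{\tfrac12\|\xi-\xi^j\|^2,4\}-\tfrac12\sum_{m:\,mS\ge j}(z_m)_-^2,\\B_m&=\Lambda_{mS}(\xi)+z_m-\tfrac12\sum_{i>m}(z_i)_-^2,\end{aligned}$$
for $1\le j\le N$ and $1\le m\le n$. Here $t_\pm=\max\{\pm t,0\}$, and at each stage only the coordinates already introduced appear. The data $\xi^j$, $M_j$, $\tau_j$ are specified below. Every piece is $1$-weakly convex, because its concave terms act on orthogonal coordinates.

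At stage $k\le N+1$ we receive $x^k$. If $k=mS+1$ with $m\ge1$, we choose $b_m$. We then set
$$g_k=\max\big\{\Lambda_k(\xi),\ A_j\ (j<k),\ B_m\ (mS<k)\big\}+\|(w,z)_+\|,$$
except that for $k=N+1$ the first entry is replaced by the constant $-2n-1$. The final objective is $f=g_{N+1}$.

A subgradient of $g_k$ is a convex combination of subgradients of active entries, plus a subgradient of the norm term. In such a representation, $\mu_0$ denotes the weight of the first entry.

For $k\le N$, let $\tilde y$ minimize $g_k+\|\cdot-x^k\|^2/(2\theta)$. A minimizer exists because $g_k$ is continuous, bounded below, and depends on finitely many coordinates. It differs from $x^k$ only in those coordinates. Put $u=(x^k-\tilde y)/\theta\in\partial g_k(\tilde y)$, fix a representation of $u$, and choose $e_k$. Define
$$\xi^k=\xi(\tilde y),\qquad M_k=\max\{\sqrt P,R\|u\|\},\qquad\tau_k=\begin{cases}\gamma\mu_0\sqrt P&\text{if }R\|u\|<\sqrt P,\\0&\text{otherwise.}\end{cases}$$
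The answer to $x^k$ is

$$y^k=\tilde y-\tau_ke_k,\qquad v^k=u+\mu_0M_ke_k,\qquad\text{with value }g_k(\tilde y).\tag{9}$$

By (7), $M_j\tau_j\le\gamma P\le1/S$. Therefore, by (8),

$$A_j\le\Lambda_{j-1}(\xi)-\min\{\tfrac12\|\xi-\xi^j\|^2,4\}\quad\text{whenever }w_j\le0.\tag{10}$$

The *rank* of $j$ is the largest $h\in\{1,\dots,L\}$ with $\xi^j_h\ne j/P_h$, or $0$ if there is none.

**Lemma 3.** *For $1\le k\le N+1$,*

(i) *every subgradient $u$ of $g_k$, at any point and in any representation, satisfies $\|u\|\ge(1-\mu_0)/20$;*

(ii) *if $k\le N$ has rank $h$, then $M_k\ge4^h\sqrt P$.*

*Proof.* We use induction, assuming (ii) for all indices smaller than $k$.

(i) Let $\pi=1-\mu_0$, and suppose that $\|u\|<\pi/20$. All terms in the representation have nonnegative $(w,z)$-components. If $(w,z)_+\ne0$ at the point considered, the norm term contributes a unit vector, so $\|u\|\ge1$. Hence $(w,z)\le0$.

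Let *group $m$* consist of $B_m$ and the $A_j$ with $(m-1)S<j\le mS$, as far as they are present in $g_k$. Let $m$ be the least index such that groups $1,\dots,m$ have total weight at least $\pi/2$. We claim that the value $\Phi$ of the maximum in $g_k$ satisfies

$$\Phi>\Lambda_{mS}(\xi)-1.\tag{11}$$

If $B_m$ is absent, then $k\le mS\le N$, and $\Phi\ge\Lambda_k(\xi)\ge\Lambda_{mS}(\xi)$.

If $B_m$ is present, the $z_m$-component of $u$ is at least $\frac\pi2\min\{1,|z_m|\}$. For $i>m$, the $z_i$-component is at least $\frac\pi2|z_i|$. It follows that $\sum_{i\ge m}z_i^2<1/100$, so that $B_m>\Lambda_{mS}(\xi)-1$. This proves (11).

By (8) and (10), the pieces in groups $m+2,m+3,\dots$ are at most $\Lambda_{mS}(\xi)-1$, and hence are inactive. Consequently, groups $m$ and $m+1$ have total weight greater than $\pi/2$.

Let $I$ be the set of indices of the active $A_j$ in these two groups. For $j\in I$ we have $\Lambda_{j-1}\le\Lambda_{mS}+3$. So (10) and (11) imply $\|\xi-\xi^j\|<3$.

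If $j\in I$ has rank $h<L$, then $\xi^j_{h+1}=j/P_{h+1}$, and thus $|j-P_{h+1}\xi_{h+1}|<3P_{h+1}$. There are at most $6P_{h+1}$ such indices. The same count is valid for $h=L$, because $|I|\le2S$. By the induction hypothesis,
$$\sum_{j\in I}M_j^{-2}\le\sum_{h\ge0}\frac{6\cdot8^{h+1}}{16^h}=96.$$

The $w_j$-component of $u$ is at least $M_j$ times the weight of $A_j$, and its $z_i$-component is at least the weight of $B_i$. By the Cauchy–Schwarz inequality, the two groups have total weight at most $\sqrt{96+2}\,\|u\|<\pi/2$. This is a contradiction.

(ii) The case $h=0$ is immediate. Let $h\ge1$, and let $u$ be the subgradient used in (9). The $\xi_h$-component of any subgradient of $\Lambda_k$ at $\xi^k$ is $\pm\sigma_h$. For any piece, that component has absolute value at most $\sigma_h+\sqrt8\le4$. Using (i),
$$\|u\|\ge(1-\pi)\sigma_h-4\pi\ge\sigma_h-100\|u\|.$$
Hence $M_k\ge R\sigma_h/101\ge4^h\sqrt P$, by (7). $\square$

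**Lemma 4.** *The function $f$ belongs to $\mathcal F(1,2n+1)$, the answers (9) are admissible answers for $f$, and $r(\hat x)\ge1/20$.*

*Proof.* The function $f$ is $1$-weakly convex and $f\ge-2n-1$. By (8) and (10), $f(0)\le\Lambda_0(0)=0$.

Fix $k\le N$. All coordinates introduced after $e_k$ vanish at $y^k$. We compare $f$ at $y^k$ with $g_k$ at $\tilde y$.

- The pieces present in $g_k$ keep their values and subgradients. They do not involve $w_k$, and the added terms $(z_m)_-^2$ vanish together with their derivatives.
- The piece $A_k$ has value $\Lambda_k(\xi^k)$ and subdifferential $\partial\Lambda_k(\xi^k)+M_ke_k$.
- The later pieces and the constant are at most $\Lambda_k(\xi^k)$, by (8) and (10).
- The new norm term dominates the old one, with equality at $y^k$. So it retains the old subgradients.

It follows that $f(y^k)=g_k(\tilde y)$ and $v^k\in\partial f(y^k)$.

Next, $x^k-y^k=\theta u+\tau_ke_k$ and
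$$\gamma v^k+y^k-x^k=(\gamma-\theta)u+(\gamma\mu_0M_k-\tau_k)e_k.$$
The coefficient of $e_k$ in the last expression is zero if $R\|u\|<\sqrt P$, and lies in $[0,\gamma R\|u\|]$ otherwise. Since $u\perp e_k$, (6) gives (1).

Finally, let $p=J(\hat x)$ and suppose that $r(\hat x)<1/20$. Since $b_n\perp\hat x$, we have $B_n(p)\ge-2n-1/40$. Thus the constant entry is inactive at $p$. Lemma 3(i), applied with $\mu_0=0$ to $2(\hat x-p)\in\partial f(p)$, gives a contradiction. $\square$

We can now combine the two bounds.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $H$ be infinite dimensional, $\kappa\le1$, and $\rho\Delta\ge1323\varepsilon^2$. Put $\Gamma=\max\{\kappa^{-1/2},[\kappa(1-\nu)]^{-1/3}\}$.*

(a) *If $\nu\le1-\kappa/2$, then $N^*\ge c\,\Gamma\rho\Delta/\varepsilon^2$.*

(b) *If $\nu\le1-2\kappa/3$, then $N^*\le C\,\Gamma\rho\Delta/\varepsilon^2$.*

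*Proof.* (a) Put $S_0=[R^2/(2\cdot101^2\gamma)]^{1/3}$. Since $\gamma R^2\le\gamma/(1-\nu)\le2$, we have $\gamma S_0\le1$.

If $S_0\le8\gamma^{-1/2}$, take $L=0$ and $P=S=\lfloor\gamma^{-1/2}\rfloor$.

Otherwise take $P=\lfloor1/(\gamma S_0)\rfloor\in[1,S_0]$, and let $L$ be the largest integer with $8^LP\le S_0$. Then $\gamma PS\le1$ and $R^2P\ge R^2/(2\gamma S_0)=(101S_0)^2$.

In both cases (7) holds and $S\ge\max\{\gamma^{-1/2},S_0\}/16$. If $\nu\ge1/2$, then $R^2\ge1/[8(1-\nu)]$. If $\nu<1/2$, then $\Gamma\le2\gamma^{-1/2}$. So $S$ is at least an absolute constant times $\Gamma$.

By Remark 1 we may take $\varepsilon=1/21$, and then $\Delta\ge3$. With $n=\lfloor\Delta/3\rfloor$ we have $2n+1\le\Delta$. Lemma 4 gives $N^*>nS\ge S\Delta/6$.

(b) Submit $0$ first. By Proposition 1(ii), the answer is a point with known value at most $f(0)$. From this point run $n=\lceil108^2\Delta/(\gamma K^2\varepsilon^2)\rceil$ phases, starting each new phase at the best point of the preceding one.

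The decreases $\delta$ add up to at most $\Delta$. By Lemma 2, the starting point of the phase with the smallest decrease has $r\le\varepsilon$. The number of queries is $1+nK$, and (5) gives $K\le\Gamma$ and $1/(\gamma K)\le2\Gamma$. $\square$

*Remark 3.* Part (a) remains true if the method may choose a parameter $\gamma_k\in(0,\gamma]$ for each query. It suffices to use $\gamma_k$ in the definitions of $\theta$ and $\tau_k$ at stage $k$.

## 6. The critical tolerance

At $\nu=1-2\kappa/3$, the factor $\Gamma$ is of order $\kappa^{-2/3}$. We show that Theorem 3(b) does not extend to $\nu=1-\kappa/2$. At that tolerance no acceleration is possible, and the method of Theorem 2(a) has optimal order.

Let $H$ be infinite dimensional, $\gamma\le1$, and $\nu=1-\gamma/2$. Put $y^0=0$ and $f_k=-2\gamma k$. On receiving $x^k$, choose orthonormal vectors $e_k,e_k'$ orthogonal to all queries so far and to all earlier such vectors. For a number $M\ge2$ to be chosen, let $M'=\sqrt{M^2-4+4\gamma}$ and
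$$z^k=x^k+Me_k,\qquad y^k=z^k+M'e_k+2e_k',\qquad v^k=z^k-y^k.$$
The answer is $(y^k,v^k,f_k)$.

In the notation of Proposition 1, $q=\frac12(M-M')e_k-e_k'$. Thus $\|q\|^2\le2$ and $\langle q,d\rangle=2\gamma$. Since $\nu\ge1/2$,
$$\|\gamma v^k-d\|^2-\nu^2\|d\|^2=\gamma^2\|q\|^2-2\gamma\nu\langle q,d\rangle\le0,$$
so the inequality in (1) holds.

For $i\ge0$ and $j\ge1$, define
$$Q_j(u)=f_j+\tfrac12\|v^j\|^2-\tfrac12\|u-z^j\|^2,\qquad\beta_{ij}=f_i-Q_j(y^i).$$
Given probability vectors $\lambda$ on $\{0,\dots,k\}$ and $\mu$ on $\{1,\dots,k\}$, write
$$\bar y=\sum_i\lambda_iy^i,\qquad\bar z=\sum_j\mu_jz^j,\qquad\eta=\sum_{i,j}\lambda_i\mu_j\beta_{ij}.$$

**Lemma 5.** *At every stage $k$, the number $M$ can be chosen so that $\beta_{ij}\ge0$ for all $i,j\le k$ and*

$$\eta+\|\bar y-\bar z\|^2>1/2\quad\text{for all }\lambda,\mu.\tag{12}$$

*Proof.* Assume the statement for the earlier stages. We have $\beta_{kk}=0$, and by orthogonality, for $i,j<k$,
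$$\beta_{ik}=f_i-f_{k-1}+\tfrac12\|y^i-x^k\|^2\ge0,\qquad\beta_{kj}=f_k-Q_j(x^k)+\tfrac12\|y^k-x^k\|^2.$$
The numbers $\beta_{kj}$ tend to infinity with $M$. This proves the first assertion for large $M$.

Suppose that (12) fails along a sequence $M\to\infty$, and pass to a subsequence along which the weights converge. The $e_k$-component of $\bar y-\bar z$ is $\lambda_k(M+M')-\mu_kM$, and its $e_k'$-component is $2\lambda_k$. Hence $\mu_k=2\lambda_k<1$ in the limit. For $k=1$ this is impossible, since $\mu_1=1$.

For $k>1$, the boundedness of $\eta$ forces $\lambda_k(1-\mu_k)\to0$. So $\lambda_k$ and $\mu_k$ both tend to zero. Discard the components along $e_k,e_k'$ and the terms of $\eta$ involving the index $k$. In the limit we obtain weights violating (12) at stage $k-1$, a contradiction. $\square$

**Theorem 4.** *Let $H$ be infinite dimensional, $\kappa\le1$, $\nu=1-\kappa/2$, and $\rho\Delta\ge24\varepsilon^2$. Then*
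$$\frac{\rho\Delta}{16\kappa\varepsilon^2}\le N^*\le\frac{101\rho\Delta}{\kappa\varepsilon^2}.$$

*Proof.* The upper bound follows from Theorem 2(a). For the lower bound, answer $N\ge1$ queries as in Lemma 5, and let $\hat x$ be the output. We construct $f\in\mathcal F(1,2\gamma N+1)$, consistent with the answers, for which $r(\hat x)\ge2/3$.

Since all $\beta_{ij}$ are nonnegative, $\tilde f=\max\{Q_1,\dots,Q_N,f_N-1\}$ belongs to this class and is consistent with the answers. Let $\tilde u=\hat x-J(\hat x)$, computed for $\tilde f$. If $\|\tilde u\|\ge1/3$, we take $f=\tilde f$. Assume therefore that $\|\tilde u\|<1/3$.

Define
$$h(u)=\min_{0\le i\le N}\{f_i+\tfrac12\|y^i-\hat x-u\|^2\},\qquad\psi(u)=\max_{1\le j\le N}Q_j(\hat x-u)+2\|u\|^2-h(u).$$
Applying (3) to $2\tilde u\in\partial\tilde f(\hat x-\tilde u)$, at the points $y^i$, gives $\psi(\tilde u)\le0$. Expanding the squares gives
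$$\psi(u)=\max_{i,j}\{-\beta_{ij}-\langle y^i-\hat x+u,\ z^j-\hat x-u\rangle\}.$$
Thus $\psi$ is $\|u\|^2$ plus a maximum of affine functions. It is convex and has a minimizer $u_0$.

By the definition of $\psi$, the pairs $(i,j)$ active at $u_0$ form a product set. The optimality condition therefore provides probability vectors $\lambda,\mu$, supported on the active indices, such that $2u_0=\bar z-\bar y$. Averaging over the active pairs with weights $\lambda_i\mu_j$,
$$\psi(u_0)=-\eta-\|\tfrac12(\bar y+\bar z)-\hat x\|^2\le-\eta.$$

Take a unit vector $e$ orthogonal to all $y^i$ and $z^j$, and let $u_1=u_0+\sqrt\eta\,e$. Then $\psi(u_1)=\psi(u_0)+\eta\le0$, and $\|u_1\|^2>1/8$ by (12). The segment from $\tilde u$ to $u_1$ hence contains a point $u$ with $\|u\|=1/3$ and $\psi(u)\le0$.

Set $Q_*=h(u)-\frac12\|\cdot-\hat x-u\|^2$ and $f=\max\{\tilde f,Q_*\}$. Since $Q_*(y^i)\le f_i$ for all $i$, the function $f$ is still in the class and consistent with the answers.

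The function $Q_*$ is active at $\hat x-u$, because $\psi(u)\le0$ and $h(u)-2\|u\|^2>f_N-1$. Hence $2u\in\partial f(\hat x-u)$, which means that $r(\hat x)=2/3$.

Finally, normalize $\varepsilon=1/2$, so that $\Delta\ge6$. Taking $N=\lfloor(\Delta-1)/(2\gamma)\rfloor$, we obtain $N^*>N\ge\Delta/(4\gamma)$. $\square$
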